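\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Fscr}{\mathcal{F}}
\newcommand{\Sscr}{\mathcal{S}}
\newcommand{\Gscr}{\mathcal{G}}
\newcommand{\bfone}{\mathbf{1}}

\begin{document}
\title{The Efficiency of Generalized Nash Equilibria Reached from Zero Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $N$ players share a divisible resource through a common capacity constraint, every allocation that exhausts the resource is a generalized Nash equilibrium. Such an equilibrium can be arbitrarily inefficient even if aggregate utility is concave and private and social marginal utilities agree. For this class of games we ask how efficient is the equilibrium that players reach when there are no prices. Each player starts from zero and raises its demand until the resource runs out. It does so at a rate equal to its marginal utility times a gain, which is a fixed positive continuous function of its own demand. With equal constant gains the worst case efficiency is exactly $1-\exp(-2\arcsin(1/\sqrt N))$ for $N\geq3$, and exactly $2/(1+\sqrt N)$ if each utility depends only on the player's own portion. Our main result is that the best worst case efficiency over all gains is $(4+o(1))/\ln N$. Multiplicative increase attains this asymptotically, and the number $4$ is the constant in Hardy's inequality. We also find the asymptotically best guarantee for rates proportional to a power of marginal utility and, for utilities that depend only on own portions, for networks of unit-capacity links.
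\end{abstract}

\section{Introduction}
A shared-constraint game models players who divide a resource with no mechanism to mediate between them. Kulkarni~\cite{K19} compared the efficiency of its two solution concepts, the generalized Nash equilibrium (GNE) and the variational equilibrium (VE). He identified a class of games, $\Fscr'$, in which every VE maximizes aggregate utility while the worst case efficiency of the GNE is zero. His remedies call for bounds on marginal utilities, a different welfare criterion, or a reserve price suited to the utilities.

Neither value tells us what to expect from players who are left alone. The VE is supported by a common price, and there is nobody to announce one. The worst GNE gives the whole resource to the player who wants it least, and it is not clear how play would arrive there. We therefore ask: \emph{if the players start with nothing and help themselves, how efficient is the GNE that they reach, and what manner of helping themselves is best?}

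We let each player raise its demand at a rate equal to its marginal utility multiplied by a \emph{gain}. The gain is fixed in advance and may depend on the player's identity and on what it already holds. Players exchange no messages, pay nothing and give nothing back. The process, which we call the \emph{race}, ends at a GNE when the capacity is exhausted.

We first take the gains to be constant. For equal gains and $N\geq3$, the worst case efficiency over $\Fscr'$ is
\[
1-e^{-2\arcsin(1/\sqrt N)}.
\]
In the perfectly competitive setting, where a player's utility depends only on its own portion, it is the slightly larger number $2/(1+\sqrt N)$. Both formulas extend to unequal constant gains. In~\cite{K19} the worst case over all equilibria is found among linear utilities. For the race this is no longer so: the extremal trajectory in $\Fscr'$ is a logarithmic spiral.

We then optimize the gains. The best worst case efficiency, over $\Fscr'$ and also in the perfectly competitive setting, is
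\[
\frac{4+o(1)}{\ln N}\qquad(N\to\infty).
\]
It is attained asymptotically by \emph{multiplicative increase}, in which the gain is the player's current demand plus a small constant. This rule uses no information about the size of the utilities. The matching upper bound covers all positive continuous gains, including ones that are not monotone or that differ across players. It expresses a tradeoff. Gains that grow quickly let a valuable player pull ahead. They also reward a player whose marginal utility is high only for a tiny first portion. Hardy's inequality shows that no choice of gains escapes both effects.

More generally, let the rate be proportional to the $p$th power of marginal utility. The best guarantee is then asymptotic to $(1+1/p)^{1+1/p}(\ln N)^{-1/p}$. We prove this over $\Fscr'$ for fixed $p\geq1$, and in the perfectly competitive setting for every fixed $p>0$. In the latter setting, on networks of unit-capacity links with routes of at most $d$ links, the best guarantee is asymptotically $d$ times smaller, for fixed $d$.

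Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:past} discusses earlier work. Section~\ref{sec:constant} treats constant gains and Section~\ref{sec:best} optimal gains. Section~\ref{sec:further} considers steeper responses and networks, and Section~\ref{sec:final} concludes. Two constructions are deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}
There are $N\geq2$ players. Player $i$ demands $x_i$ and has utility $\varphi_i:\Real^N\to\Real$. We normalize the capacity to one, so the shared constraint is
\[
\Cbb=\{x\geq0\mid \bfone^Tx\leq1\}.
\]
Write $\Theta=\sum_i\varphi_i$ for the aggregate utility and $\nabla_i$ for the partial derivative in $x_i$. We work under the assumption of~\cite{K19}.

\begin{assumption}\label{ass}
Each $\varphi_i$ is continuously differentiable, is concave and strictly increasing as a function of $x_i$, and satisfies $\varphi_i(0)\geq0$. The function $\Theta$ is concave, and $\nabla\Theta\geq0$ on $\Cbb$.
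\end{assumption}

Let $\Fscr$ be the class of such games. We use two subclasses,
\begin{align*}
\Fscr'&=\{\text{games in }\Fscr\text{ with }\nabla_i\varphi_i=\nabla_i\Theta\text{ for all }i\},\\
\Sscr&=\{\text{games in }\Fscr\text{ with }\varphi_i(x)=U_i(x_i)\text{ for all }i\}.
\end{align*}
The class $\Sscr$ is the perfectly competitive setting, and $\Sscr\subseteq\Fscr'$. For $N=2$ the two classes coincide, since the condition defining $\Fscr'$ then reads $\nabla_1\varphi_2=\nabla_2\varphi_1=0$.

A point $x\in\Cbb$ is a GNE if no player can gain by a unilateral change that stays in $\Cbb$. It is a VE if moreover the players' optimality conditions hold with a common multiplier for the capacity constraint. Assumption~\ref{ass} gives $\nabla_i\varphi_i>0$, so the GNEs are exactly the points of $\Cbb$ with $\bfone^Tx=1$. The \emph{efficiency} of $x$ is $\Theta(x)/\max_{\Cbb}\Theta$. In $\Fscr'$ every maximizer $y$ of $\Theta$ over $\Cbb$ has $\bfone^Ty=1$.

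\begin{definition}[Race]
A \emph{gain} is a continuous function $[0,1]\to(0,\infty)$. Given gains $h=(h_1,\dots,h_N)$ and an exponent $p>0$, a race is a solution of
\begin{equation}\label{eq:race}
\dot x_i=h_i(x_i)\,\big(\nabla_i\varphi_i(x)\big)^p,\qquad x_i(0)=0,\qquad i=1,\dots,N,
\end{equation}
followed up to the first time $T$ at which $\bfone^Tx=1$.
\end{definition}

The right side of \eqref{eq:race} is continuous and bounded away from zero on $\Cbb$. Hence a race exists, $T$ is finite and $x(T)$ is a GNE. The basic case is $p=1$, which is gradient play.

The form of \eqref{eq:race} is forced by a natural invariance. Consider any rule $\dot x_i=V_i(x_i,\nabla_i\varphi_i)$ with $V_i$ positive, continuous and strictly increasing in its second argument. Suppose that a change in the unit of utility changes only the clock, that is, $V_i(z,\lambda g)=m(\lambda)V_i(z,g)$ for all $i$, $z$ and $g,\lambda>0$. Then $m$ is continuous, increasing and multiplicative. Therefore $m(\lambda)=\lambda^p$ for some $p>0$, and the rule is \eqref{eq:race} with $h_i=V_i(\cdot,1)$. We regard the rule as given behavior or as a protocol. The players do not choose it strategically.

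\begin{definition}
For a class $\Gscr$ of $N$-player games, the \emph{worst case efficiency} of the gains $h$ and the \emph{best guarantee} are
\[
\rho_p(h;\Gscr)=\inf\frac{\Theta(x(T))}{\max_\Cbb\Theta}
\qquad\text{and}\qquad
\rho_p^*(\Gscr)=\sup_h\rho_p(h;\Gscr),
\]
where the infimum is over all games in $\Gscr$ and all their races.
\end{definition}

The next example explains why we work within $\Fscr'$.

\begin{example}
Take $\varphi_1=\eta x_1$, $\varphi_2=x_2+Mx_1$ and $\varphi_j=x_j$ for $j\geq3$, with $\eta,M>0$. Then $T\leq\int_0^1dz/h_2(z)$, so $x_1(T)\to0$ as $\eta\to0$. The efficiency is at most $(1+(M+\eta)x_1(T))/M$. Letting $\eta\to0$ and then $M\to\infty$ gives $\rho_p(h;\Fscr)=0$ for all $h$ and $p$.
\end{example}

\section{Relation to past work}\label{sec:past}
The question of this paper lies between the two values, zero and one, found for the class $\Fscr'$ in~\cite{K19}. We know of no earlier determination of $\rho_p$ or $\rho_p^*$. Two bodies of work are close to it.

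\subsection{Relation to equilibrium seeking and mechanism design}
Gradient dynamics for shared-constraint games go back to Rosen~\cite{R65}. His dynamics, and distributed algorithms such as~\cite{YP19}, use common multipliers to reach a VE or a weighted version of it. See~\cite{KS12} for the case for the VE as a refinement. Yin~\cite{Y26} removes the exchange of multipliers and proves, for strongly monotone games, convergence to a GNE that depends on the initialization. Our concern is the welfare of the GNE that is selected.

Judging a game by the outcomes that its dynamics select is an established idea. Examples are best response walks from the empty state~\cite{CMS12} and the weighting of equilibria by their regions of attraction~\cite{PP16}. State-dependent gains appear in Riemannian game dynamics~\cite{MS18}, and multiplicative increase is modelled on the slow start phase of TCP~\cite{J88}.

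With payments one can do better than any race with a fixed exponent. Proportional allocation guarantees efficiency $3/4$ in the perfectly competitive setting~\cite{JT04}; see~\cite{CFS26} for a wider family of uniform-price mechanisms.

\subsection{Relation to early stopping}
For $p=1$ and a game in $\Fscr'$, the race is continuous-time mirror ascent on $\Theta$, stopped at the capacity constraint. Multiplicative increase corresponds to a shifted entropy. The advantage of entropic over Euclidean geometry on the simplex is classical~\cite{BT03}. Paik, Zhou, Telgarsky and Tibshirani~\cite{PZTT25} compare early-stopped gradient and mirror descent with regularized optima. Wei, Zhu and Xia~\cite{WZX26} find the sharp fraction of the best decrease in a Euclidean ball that projected gradient descent with step $1/L$ achieves at the same radius.

Our Lemma~\ref{lem:mult} uses a standard pattern found in these works, for example in~\cite[Proposition~2]{WZX26}. One bounds the remaining gap from above and the progress made from below, and eliminates the elapsed time. Those works analyze a given method. Our main contribution is an upper bound that holds for all gains at once and matches in the leading constant. Logarithmic spirals are also familiar from extremal problems for self-approaching curves~\cite{IKL99}.

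\section{Worst Case Efficiency under Constant Gains}\label{sec:constant}
In this section $p=1$ and $h_i\equiv r_i>0$. Put
\[
\sigma=\Big(\frac{\min_ir_i}{\sum_ir_i}\Big)^{1/2},\qquad\omega=\arcsin\sigma .
\]
Equal gains give $\sigma=1/\sqrt N$. After relabelling the players and rescaling time we may assume $r_1=\min_ir_i=1$. Then $R:=\sum_ir_i=\sigma^{-2}$.

\subsection{The perfectly competitive setting}
\begin{theorem}\label{thm:sep}
For $N\geq2$ and constant gains $r$, we have $\rho_1(r;\Sscr)=2\sigma/(1+\sigma)$. This value is attained by linear utilities.
\end{theorem}
\begin{IEEEproof}
Write $x=x(T)$. The speed $\dot x_i=r_iU_i'$ is nonincreasing in time, so
\begin{equation}\label{eq:s1}
TU_i'(x_i)\leq x_i/r_i .
\end{equation}
Let $0\leq a<x_i$, and let $t_a$ be the time at which player $i$ holds $a$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:s2}
U_i(x_i)-U_i(a)=\int_{t_a}^T\frac{\dot x_i^2}{r_i}\,dt\geq\frac{(x_i-a)^2}{r_iT}.
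\end{equation}

Let $y$ be efficient. The set $G=\{i\mid y_i\geq x_i\}$ is nonempty. Choose $k\in G$ to maximize $x_k/r_k$, and call the maximum $M$. For $i\notin G$ put $\Delta_i=x_i-y_i\in(0,x_i]$. Note that $\sum_{i\in G}(y_i-x_i)=\sum_{i\notin G}\Delta_i$. Use concavity and \eqref{eq:s1} for $i\in G$, and \eqref{eq:s2} with $a=y_i$ for $i\notin G$, to get
\[
T\big(\Theta(y)-\Theta(x)\big)\leq\sum_{i\notin G}\big(M\Delta_i-\Delta_i^2/r_i\big).
\]
Taking $a=0$ in \eqref{eq:s2} gives
\[
T\Theta(x)\geq r_kM^2+\sum_{i\notin G}\Delta_i^2/r_i .
\]
Let $K=(1+\sigma)/(2\sigma)>1$, so that $4K(K-1)=R-1$. Since $r_k\geq1$ and $\sum_{i\notin G}r_i\leq R-1$,
\begin{align*}
T\big(\Theta(y)-K\Theta(x)\big)&\leq\sum_{i\notin G}\Big(M\Delta_i-\frac{K\Delta_i^2}{r_i}\Big)-(K-1)r_kM^2\\
&\leq M^2\Big(\frac{R-1}{4K}-(K-1)\Big)=0 .
\end{align*}
Hence the efficiency is at least $1/K$.

For tightness take $U_1(z)=z$ and $U_j(z)=az$ for $j\geq2$, with $a=\sigma/(1+\sigma)$. The efficiency is
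\[
\frac{1+(R-1)a^2}{1+(R-1)a}=\frac{2/(1+\sigma)}{1/\sigma}=\frac1K .
\]
\end{IEEEproof}

\subsection{Worst case efficiency over $\Fscr'$}
In $\Fscr'$ one player's portion can affect another's marginal utility, and \eqref{eq:s1} may fail. We argue geometrically instead. Seen from an efficient allocation, the race must sweep out a definite angle, and a gradient trajectory can do so only by closing the gap in value.

\begin{lemma}\label{lem:angle}
Let $\Theta$ be concave and continuously differentiable on a Euclidean space, and let $\dot x=\operatorname{grad}\Theta(x)$ on $[0,T]$. Suppose $\Theta(y)>\Theta(x(T))$, and let $\gamma$ be the angle between $y-x(0)$ and $y-x(T)$. Then
\[
\Theta(y)-\Theta(x(T))\leq e^{-2\gamma}\big(\Theta(y)-\Theta(x(0))\big).
\]
\end{lemma}
\begin{IEEEproof}
The gap $f(t)=\Theta(y)-\Theta(x(t))$ is nonincreasing and positive, so $x(t)\neq y$. Write $y-x=\ell v$ with $\ell>0$ and $\|v\|=1$. Decompose $\dot x=av+u$ with $u\perp v$. Then $\ell\dot v=-u$, and concavity gives $f\leq\ell a$. Therefore
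\[
-\dot f=a^2+\|u\|^2\geq2a\|u\|=2a\ell\|\dot v\|\geq2f\|\dot v\| .
\]
Divide by $f$ and integrate. The length $\int_0^T\|\dot v\|\,dt$ of the curve $v$ on the unit sphere is at least $\gamma$.
\end{IEEEproof}

\begin{theorem}\label{thm:spiral}
For $N\geq3$ and constant gains $r$, we have $\rho_1(r;\Fscr')=1-e^{-2\arcsin\sigma}$.
\end{theorem}
\begin{IEEEproof}
Give $\Real^N$ the inner product $\langle u,v\rangle=\sum_iu_iv_i/r_i$. For a game in $\Fscr'$, the race is then the gradient flow of $\Theta$. Let $y$ be efficient. We may assume $\Theta(y)>\Theta(x(T))$.

Since $\langle r,u\rangle=\bfone^Tu$, the vector $y-x(T)$ is orthogonal to $r$. Also $\langle r,y\rangle=1$, $\|r\|^2=R$ and $\|y\|\leq1$. Let $\gamma$ be the angle between $y$ and $y-x(T)$. Projecting $y$ on the two orthogonal directions gives
\[
\|y\|^2\geq\|y\|^2\cos^2\gamma+1/R .
\]
Thus $\sin\gamma\geq\sigma$, and so $\gamma\geq\omega$. Lemma~\ref{lem:angle} and $\Theta(0)\geq0$ yield $\Theta(x(T))\geq(1-e^{-2\omega})\Theta(y)$. Games whose efficiency approaches this bound are constructed in the Appendix.
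\end{IEEEproof}

The two answers have the same form, because $2\sigma/(1+\sigma)=1-e^{-2\operatorname{artanh}\sigma}$. A linear game in $\Fscr'$ has the same race and the same aggregate utility as a game in $\Sscr$. Since $\arcsin\sigma<\operatorname{artanh}\sigma$, linear utilities are not the worst case in $\Fscr'$ for any $N\geq3$. For three players with equal gains the two values are about $0.708$ and $0.732$.

\section{Best Achievable Efficiency}\label{sec:best}
We now allow arbitrary gains and exponents. Put
\[
\nu=1+\frac1p,\qquad c_p=\nu^{\nu},
\]
so that $c_1=4$. If only linear utilities had to be considered, there would be no obstacle to efficiency.

\begin{example}\label{ex:linear}
Let $p=1$, $h_i(z)=(z+\varepsilon)^2$ with $0<N\varepsilon<1$, and $U_i(z)=a_iz$. Then $x_i(t)+\varepsilon=\varepsilon/(1-\varepsilon a_it)$ and $\varepsilon T\max_ja_j<1$. A player with $a_i\leq(1-\eta)\max_ja_j$ therefore ends with less than $\varepsilon/\eta$. Taking $\eta=\sqrt{N\varepsilon}$ shows that the efficiency is at least $(1-\sqrt{N\varepsilon})^2$. This tends to one as $\varepsilon\to0$.
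\end{example}

Concavity changes the answer completely. We first give the guarantee of multiplicative increase, and then show that it is asymptotically the best.

\subsection{Multiplicative increase}
For $0<\varepsilon<1/N$ define
\begin{equation}\label{eq:beta}
B=\ln(1+1/\varepsilon),\qquad\beta=c_p\big(1-(N\varepsilon)^{1/\nu}\big)^{\nu}B^{-1/p}.
\end{equation}

\begin{lemma}\label{lem:mult}
Let $h_i(z)=z+\varepsilon$ for all $i$, with $0<\varepsilon<1/N$. Then $\rho_p(h;\Sscr)\geq\beta/(1+\beta)$ for $p>0$, and $\rho_p(h;\Fscr')\geq\beta/(1+\beta)$ for $p\geq1$.
\end{lemma}
\begin{IEEEproof}
Put $g_i(t)=\nabla_i\Theta(x(t))>0$ and $P=(B/T)^{1/p}$, and let $y$ be efficient. It suffices to prove
\begin{equation}\label{eq:two}
\Theta(y)-\Theta(x(T))\leq P\qquad\text{and}\qquad\Theta(x(T))\geq\beta P .
\end{equation}

By \eqref{eq:race}, $\int_0^Tg_i^p\,dt=\ln(1+x_i(T)/\varepsilon)\leq B$. The function $\Theta$ is concave and increases along the race, so for all $t\in[0,T]$,
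\begin{equation}\label{eq:gap}
\Theta(y)-\Theta(x(T))\leq g(t)^T(y-x(t))\leq g(t)^Ty .
\end{equation}
If $p\geq1$, Jensen's inequality gives $T^{-1}\int_0^Tg_i\,dt\leq P$, and we average \eqref{eq:gap} over $t$. If the game is in $\Sscr$, each $g_i$ is nonincreasing, so $g_i(T)\leq P$ and we take $t=T$. In both cases the first inequality in \eqref{eq:two} follows.

For the second, put $\xi_i=(x_i+\varepsilon)^{1/\nu}$. Since $p\nu=p+1$,
\begin{equation}\label{eq:xi}
g_i\dot x_i=(x_i+\varepsilon)g_i^{p+1}=c_p\,\dot\xi_i^{\,\nu}.
\end{equation}
Sum over $i$, integrate, and use $\Theta(0)\geq0$. H\"older's inequality and the triangle inequality in $\ell_\nu$ give
\begin{align*}
\Theta(x(T))&\geq c_pT^{-1/p}\,\|\xi(T)-\xi(0)\|_\nu^\nu\\
&\geq c_pT^{-1/p}\big((1+N\varepsilon)^{1/\nu}-(N\varepsilon)^{1/\nu}\big)^\nu\geq\beta P .
\end{align*}
\end{IEEEproof}

For instance, let $p=1$ and $N=10^4$. Every choice of constant gains has worst case efficiency below $0.02$, by Theorem~\ref{thm:sep}. Multiplicative increase with $\varepsilon=10^{-6}$ guarantees more than $0.18$.

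\subsection{An upper bound for all gains}
A player with gain $h$ and utility $U$ needs time $\int_0^zds/(h(s)U'(s)^p)$ to acquire the portion $z$. The next lemma says that, whatever its gain, a player can be given a utility under which it acquires some portion quickly and derives little value from it. The proof, which rests on Hardy's inequality, is in the Appendix.

\begin{lemma}\label{lem:hardy}
Let $p>0$, $\eta>0$ and $0<z_0<\delta<1$. Let $h$ be a gain and let $\tau\geq\int_0^\delta ds/h(s)$. There exist $z\in[z_0,\delta]$ and a concave, strictly increasing, continuously differentiable $U:\Real\to\Real$ with $U(0)=0$ such that
\[
\int_0^z\frac{ds}{h(s)U'(s)^p}\leq\tau
\qquad\text{and}\qquad
U(1)\leq\frac{c_p\,z}{(\ln(\delta/z_0))^{1/p}}+\eta .
\]
\end{lemma}

We use such players to crowd out one valuable player.

\begin{lemma}\label{lem:upper}
Let $p>0$ and $1/(N-1)<\delta<1$. For all gains $h_1,\dots,h_N$,
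\[
\rho_p(h;\Sscr)\leq\delta+\frac{(1+\delta)\,c_p}{\big(\ln((N-1)\delta)\big)^{1/p}} .
\]
\end{lemma}
\begin{IEEEproof}
Put $\tau_i=\int_0^\delta ds/h_i(s)$, and relabel so that $\tau:=\tau_1$ is the largest of these numbers. Give player $1$ the utility $U_1(z)=z$.

Fix $\eta>0$. For each $j\geq2$ apply Lemma~\ref{lem:hardy} to $h_j$, with this $\tau$ and $z_0=1/(N-1)$, to obtain $z_j$ and $U_j$. The $z_j$ sum to at least one and each is at most $\delta$. So there is a set $J\subseteq\{2,\dots,N\}$ with
\[
1\leq\sum_{j\in J}z_j\leq1+\delta .
\]
Give each $j\in J$ the utility $U_j$, and give every remaining player the utility $z\mapsto\eta z$.

If the race were still running at time $\tau$, each $j\in J$ would hold at least $z_j$ and the resource would be exhausted. Hence $T\leq\tau$, and therefore $x_1(T)\leq\delta$. Bounding every other player's utility by its value at $1$, we get
\[
\Theta(x(T))\leq\delta+\frac{(1+\delta)\,c_p}{\big(\ln((N-1)\delta)\big)^{1/p}}+N\eta .
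\]
Giving everything to player $1$ yields aggregate utility $1$. Now let $\eta\to0$.
\end{IEEEproof}

Lemmas~\ref{lem:mult} and~\ref{lem:upper} combine to give our main result.

\begin{theorem}\label{thm:main}
Fix $p>0$. As $N\to\infty$,
\[
\rho_p^*(\Sscr)=(1+o(1))\,\frac{(1+1/p)^{1+1/p}}{(\ln N)^{1/p}} .
\]
If $p\geq1$, the same holds for $\rho_p^*(\Fscr')$. In both cases the gains $h_i(z)=z+1/(N\ln N)$ attain this asymptotic value. In particular, for gradient play, $\rho_1^*(\Sscr)$ and $\rho_1^*(\Fscr')$ are both $(4+o(1))/\ln N$.
\end{theorem}
\begin{IEEEproof}
Take $\varepsilon=1/(N\ln N)$ in Lemma~\ref{lem:mult}. Then $N\varepsilon\to0$ and $B/\ln N\to1$, so
\[
\beta=(1+o(1))\,c_p(\ln N)^{-1/p}\to0 .
\]
This gives the lower bounds. For the upper bounds take $\delta=\exp(-\sqrt{\ln N})$ in Lemma~\ref{lem:upper}. Then $\delta=o((\ln N)^{-1/p})$ and $\ln((N-1)\delta)/\ln N\to1$. Finally, $\rho_p^*(\Fscr')\leq\rho_p^*(\Sscr)$ because $\Sscr\subseteq\Fscr'$.
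\end{IEEEproof}

\section{Steeper responses and networks}\label{sec:further}
\subsection{Remedying vanishing efficiency}
By Theorem~\ref{thm:main}, no fixed exponent gives a guarantee independent of $N$. A very slowly growing exponent does.

\begin{theorem}
Let $p_N\geq1$, and let $\Gscr$ be $\Sscr$ or $\Fscr'$. Then $\liminf_{N\to\infty}\rho^*_{p_N}(\Gscr)>0$ if and only if
\[
\liminf_{N\to\infty}\frac{p_N}{\ln\ln N}>0 .
\]
\end{theorem}
\begin{IEEEproof}
Choose $\varepsilon$ and $\delta$ as in the proof of Theorem~\ref{thm:main}, and put $a_N=\exp(-(\ln\ln N)/p_N)$. For $p\geq1$ we have $1<\nu\leq2$ and $1\leq c_p\leq4$. So for large $N$, uniformly in $p_N$, we have $\beta\geq a_N/2$. Lemmas~\ref{lem:mult} and~\ref{lem:upper} then give
\[
a_N/3\leq\rho^*_{p_N}(\Gscr)\leq\delta+5a_N .
\]
Since $\delta\to0$, the claim follows.
\end{IEEEproof}

With constant gains the exponent must be at least of order $\ln N$. To see this, give the player with the least gain marginal utility $1$, and all others marginal utility $a\in(0,1)$. The efficiency is at most $a+1/(1+(N-1)a^{p})$. If $p=o(\ln N)$, this bound tends to $a$, which is arbitrary.

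\subsection{Networks}
We turn to the multi-link constraint of~\cite{AB02}, which is also discussed in~\cite{K19}. There are finitely many links, each of capacity one. Player $i$ uses a nonempty set $L_i$ of at most $d$ links, and an allocation $x\geq0$ is feasible if $\sum_{i:\ell\in L_i}x_i\leq1$ for every link $\ell$. Utilities are perfectly competitive. Each player follows \eqref{eq:race} until one of its links is full, and then stops. The final allocation is a GNE. Its efficiency is measured against the maximum of $\Theta$ over feasible allocations.

\begin{theorem}
Fix $p>0$ and $d\geq1$, and let the gains be chosen before the network and the utilities. As $N\to\infty$, the best worst case efficiency over these networks with perfectly competitive utilities is
\[
(1+o(1))\,\frac{c_p}{d\,(\ln N)^{1/p}} .
\]
It is attained asymptotically by $h_i(z)=z+1/(N\ln N)$.
\end{theorem}
\begin{IEEEproof}
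\emph{Lower bound.} Let $h_i(z)=z+\varepsilon$, let $B$ and $\beta$ be as in \eqref{eq:beta}, and let $x$ be the final allocation. For a link $\ell$ that becomes full at time $T_\ell$, put $P_\ell=(B/T_\ell)^{1/p}$.

The identity $g_i\dot x_i=c_p\dot\xi_i^{\,\nu}$ of \eqref{eq:xi} remains true after a player stops, since both sides vanish. Apply the last step in the proof of Lemma~\ref{lem:mult} on $[0,T_\ell]$ to the users of $\ell$, of whom there are at most $N$. It gives
\[
\sum_{i:\ell\in L_i}U_i(x_i)\geq\beta P_\ell .
\]
If player $i$ is stopped by the link $\ell(i)$, it has followed \eqref{eq:race} throughout $[0,T_{\ell(i)}]$. As in that lemma, $U_i'(x_i)\leq P_{\ell(i)}$. For any feasible $y$, concavity now gives
\[
\Theta(y)-\Theta(x)\leq\sum_iy_iP_{\ell(i)}\leq\sum_{\ell\text{ full}}P_\ell\leq\frac d\beta\,\Theta(x).
\]
The efficiency is thus at least $\beta/(d+\beta)$.

\emph{Upper bound.} Let $1/(N-d)<\delta<1$. In the notation of Lemma~\ref{lem:upper}, relabel so that $\tau_1\geq\dots\geq\tau_N$, and put $\tau=\tau_d$. Take $d$ links. Player $i\leq d$ uses link $i$ alone and has $U_i(z)=z$, so the optimum is at least $d$. The other $N-d$ players use all the links. Their utilities are chosen as in Lemma~\ref{lem:upper}, with $z_0=1/(N-d)$.

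As before, the first link fills no later than $\tau$. At that moment each of the first $d$ players holds at most $\delta$. The other players therefore hold at least $1-\delta$ together, and they all stop. Hence each of the first $d$ players also ends with at most $\delta$. Letting $\eta\to0$, the worst case efficiency is at most
\[
\delta+\frac{(1+\delta)\,c_p}{d\,\big(\ln((N-d)\delta)\big)^{1/p}} .
\]
Choose $\varepsilon$ and $\delta$ as in Theorem~\ref{thm:main} to finish.
\end{IEEEproof}

\section{Conclusions}\label{sec:final}
In the class $\Fscr'$ the VE is efficient and the worst GNE is worthless. We have shown that the GNE reached by unpriced gradient play from zero demand has a worst case efficiency that can be computed. With equal constant gains it is given by an exact formula and is asymptotic to $2/\sqrt N$. With the best gains it is asymptotic to $4/\ln N$, and multiplicative increase achieves this. Example~\ref{ex:linear} shows that the latter limit is caused by diminishing marginal utility and cannot be detected by linearization.

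Our upper bound concerns deterministic rules that depend only on a player's current demand and marginal utility, in the form \eqref{eq:race}. It does not cover rules that are randomized, consult a clock, or return resource. We have also not determined the best guarantee over $\Fscr'$ for $p<1$, or the exactly optimal gains for a given $N$.

\appendix
\subsection{Proof of tightness in Theorem~\ref{thm:spiral}}
Since $N\geq3$, we have $\sigma^2\leq1/3$ and hence $\omega<\pi/4$.

\emph{Step 1: a function in the plane.} Let $\bar\zeta=(1,0)$. For $t\in[0,\omega]$ consider the logarithmic spiral and its velocity,
\[
\zeta(t)=(1-e^{-t}\cos t,\ e^{-t}\sin t),\qquad
n(t)=\dot\zeta(t)=e^{-t}(\cos t+\sin t,\ \cos t-\sin t).
\]
Both coordinates of $n(t)$ lie in $[\kappa,\sqrt2]$, where $\kappa=e^{-\omega}(\cos\omega-\sin\omega)>0$. Define the concave function
\[
\psi(v)=1-\max_{s\in[0,\omega]}n(s)^T(\bar\zeta-v),\qquad v\in\Real^2 .
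\]
A direct computation gives
\[
n(s)^T(\bar\zeta-\zeta(t))=e^{-2t}k(s-t),\qquad k(u)=e^{-u}(\cos u+\sin u).
\]
As $k'(u)=-2e^{-u}\sin u$, the maximum of $k$ on $[-\pi,\pi]$ is $k(0)=1$. Hence $\psi(\zeta(t))=1-e^{-2t}$, and $n(t)$ is a supergradient of $\psi$ at $\zeta(t)$. We also record that
\begin{equation}\label{eq:end}
\psi(0)=0,\qquad\psi(\bar\zeta)=1,\qquad\zeta_1(\omega)+\zeta_2(\omega)\cot\omega=1 .
\end{equation}

\emph{Step 2: smoothing.} Let $\mu>0$. Convolve the Lipschitz function $\psi$ with a smooth probability density of small support, and subtract the value at $0$. This gives a smooth concave $\psi_\mu$ with $\psi_\mu(0)=0$, with $|\psi_\mu-\psi|\leq\mu$ everywhere, and with both partial derivatives in $[\kappa,\sqrt2]$.

Let $v(t)$, $t\geq0$, solve $\dot v=\nabla\psi_\mu(v)$ with $v(0)=0$. We use the usual stability estimate for gradient flows (see~\cite{B73}). On $[0,\omega]$, concavity gives
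\begin{align*}
\frac{d}{dt}\,\frac12\|v-\zeta\|_2^2&=\nabla\psi_\mu(v)^T(v-\zeta)+n^T(\zeta-v)\\
&\leq\psi_\mu(v)-\psi_\mu(\zeta)+\psi(\zeta)-\psi(v)\leq2\mu .
\end{align*}
So $v(\omega)\to\zeta(\omega)$ as $\mu\to0$.

The quantity $v_1+v_2\cot\omega$ increases at rate at least $\kappa$. By \eqref{eq:end}, the time $T_\mu$ at which it equals one tends to $\omega$. Since $\dot v$ is bounded uniformly in $\mu$, we conclude that
\begin{equation}\label{eq:limit}
\psi_\mu(v(T_\mu))\to1-e^{-2\omega}.
\end{equation}

\emph{Step 3: the game.} Recall that $r_1=1$ and $\sum_{j\geq2}r_j=R-1=\cot^2\omega$. For $j\geq2$ put
\[
\Theta_j(x)=r_j\tan^2\!\omega\;\psi_\mu\Big(x_1,\frac{x_j}{r_j\tan\omega}\Big).
\]
Let $j^+$ be the cyclic successor of $j$ in $\{2,\dots,N\}$. It differs from $j$ because $N\geq3$. Define
\[
\varphi_1=\sum_{j\geq2}\Theta_j,\qquad\varphi_j=\Theta_j-\Theta_{j^+}\quad(j\geq2).
\]
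Then $\Theta=\varphi_1$ is concave with positive gradient, and $\varphi_i(0)=0$ for all $i$. The function $\Theta_{j^+}$ does not involve $x_j$. Hence $\nabla_j\varphi_j=\nabla_j\Theta$, and $\varphi_j$ is concave and strictly increasing in $x_j$. The game is therefore in $\Fscr'$.

The weights $r_j\tan^2\omega$ sum to one. Substitution shows that
\[
x_1=v_1(t),\qquad x_j=r_j\tan\omega\;v_2(t)\quad(j\geq2)
\]
solves \eqref{eq:race}, with $\Theta(x)=\psi_\mu(v)$ and $\bfone^Tx=v_1+v_2\cot\omega$. The race thus ends at time $T_\mu$. On the other hand, $\Theta(1,0,\dots,0)=\psi_\mu(\bar\zeta)\geq1-\mu$. By \eqref{eq:limit}, $\rho_1(r;\Fscr')\leq1-e^{-2\omega}$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:hardy}}
We use Hardy's inequality~\cite[Theorem~327]{HLP52} with exponent $p+1>1$: for measurable $q\geq0$,
\begin{equation}\label{eq:hardy}
\int_0^\delta\Big(\frac1z\int_0^zq(s)\,ds\Big)^{p+1}dz\leq\nu^{p+1}\int_0^\delta q(s)^{p+1}\,ds .
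\end{equation}
The marginal utility that we construct has to be nonincreasing, while $h$ is arbitrary. So we first replace $1/h$ by a monotone function.

\emph{Step 1: a concave majorant.} Put $w=1/h$ and $H(s)=\int_0^sw$. Let $\hat H$ be the least concave majorant of $H$ on $[0,\delta]$. It is continuous and agrees with $H$ at $0$ and $\delta$. It is affine on each component $(a,b)$ of the open set $O=\{\hat H>H\}$, and it agrees with $H$ at $a$ and $b$. Its slope there is thus the mean of $w$ over $(a,b)$. At a point of $(0,\delta)\setminus O$, the concave function $\hat H$ touches the differentiable function $H$ from above. So $\hat H$ is differentiable there, with derivative $w$.

It follows that $\hat w=\hat H'$ exists on $(0,\delta)$ and lies between $\min w$ and $\max w$. Being the derivative of a concave function, it is nonincreasing and continuous. We extend it continuously to $[0,\delta]$. Put
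\[
q=\hat w^{1/(p+1)},\qquad Q(z)=\int_0^zq(s)\,ds .
\]
Then $\int_0^\delta q^{p+1}=H(\delta)\leq\tau$. Moreover, for every $z\in[0,\delta]$,
\begin{equation}\label{eq:iron}
\int_0^zw\,q^{-p}\,ds\leq\int_0^z\hat w\,q^{-p}\,ds=Q(z).
\end{equation}
Indeed, $w=\hat w$ on $(0,\delta)\setminus O$. On a component $(a,b)$ of $O$ the function $q$ is constant, and for every $t\in[a,b]$,
\[
\int_a^tw=H(t)-H(a)\leq\hat H(t)-\hat H(a)=\int_a^t\hat w .
\]
Summing over the components that meet $[0,z]$ proves \eqref{eq:iron}.

\emph{Step 2: the portion.} Put $\Lambda=\ln(\delta/z_0)=\int_{z_0}^\delta dz/z$. By \eqref{eq:hardy},
\[
\int_{z_0}^\delta\frac{Q(z)^{p+1}}{z^p}\,\frac{dz}{z}\leq\nu^{p+1}\tau .
\]
Hence some $z\in[z_0,\delta]$ satisfies
\begin{equation}\label{eq:z}
Q(z)^{p+1}\leq\nu^{p+1}\,\tau\,z^p/\Lambda .
\end{equation}

\emph{Step 3: the utility.} Put $\lambda=(Q(z)/\tau)^{1/p}$. Define $U$ by $U(0)=0$ and
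\[
U'(s)=\begin{cases}
\lambda q(0),&s<0,\\
\lambda q(s),&0\leq s\leq z,\\
\lambda q(z)\exp\big(-\lambda q(z)(s-z)/\eta\big),&s>z .
\end{cases}
\]
This derivative is positive, continuous and nonincreasing, and its integral over $(z,\infty)$ is $\eta$. By \eqref{eq:iron},
\[
\int_0^z\frac{ds}{h(s)U'(s)^p}\leq\lambda^{-p}Q(z)=\tau .
\]
By \eqref{eq:z},
\[
U(1)\leq\lambda Q(z)+\eta=\Big(\frac{Q(z)^{p+1}}{\tau}\Big)^{1/p}+\eta\leq\frac{c_p\,z}{\Lambda^{1/p}}+\eta .
\]
These are the two required inequalities. \hfill$\blacksquare$

\end{document}
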